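# Number of Closed Patterns in Strongly Correlated Markovian Databases: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed patterns are mined because, on correlated data, they are far fewer than frequent patterns. We ask how much correlation this takes. The $n$ transactions are generated independently by a stationary two-state Markov chain with fixed density $p$ and correlation length $\xi$. The number of items is at most polynomial in $n$ and at least $\xi\ln n/(1-p)$. The frequency threshold is $(r+o(1))n$ with $0\le r<p$.

For $r>0$, we find the exact window, at $\xi$ of order $\sqrt{n/\ln n}$, where the ratio of the average numbers of closed and frequent patterns falls from 1 to 0. For $\xi\gg\ln^2 n$, we give equivalents for the logarithms of the average and of the typical number of closed patterns. For $\xi\gg\sqrt n$, both numbers have the form $\exp((c+o(1))\sqrt n)$, with constants that involve neither $\xi$ nor the number of items. In this last regime, almost all closed patterns have relative frequency close to $\max(r,p/e^2)$.

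## 1 Introduction

A database is a list of transactions, each of which is a set of items. Pattern mining looks for the sets of items contained in many transactions. These frequent patterns are often too numerous to be listed, so one keeps only the *closed* ones, which are the intersections of transactions. No information is lost [12], and closed patterns can be listed in polynomial time per pattern [14]. Experiments show that the gain is large when the items are strongly correlated [2, 12].

Average analysis has not accounted for this observation. Lhote, Rioult and Soulet [10] studied BERNOULLI and MARKOVIAN databases. For a proportional threshold, they proved that both have polynomially many frequent patterns on average, and that in the BERNOULLI model closed patterns bring asymptotically no gain. They noted that real correlated datasets behave otherwise. The analysis of frequent patterns was later extended to dynamical sources [9].

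The other results that we know on random closed patterns concern independent entries. Emilion and Lévy [3] computed the mean and variance of their number, and Sakurai [13] proved a superpolynomial lower bound on the mean. Bodini [1] recently obtained an equivalent of the mean, whose logarithm is about $\ln m\ln n/\ln(1/p)$ for $m$ items. He also proved concentration, and showed that almost all closed patterns have a logarithmic frequency.

In this article, we let the correlation length of the MARKOVIAN model grow with the database. We ask *when closed patterns begin to compress the frequent ones, and how many of them remain*. The answer is governed by $\sqrt n$, for the following reason. An item can be missing from a closed pattern only if some transaction of the support omits it. With correlation length $\xi$, about $n/\xi^2$ transactions omit a given item while keeping both of its neighbours. Compression appears when these witnesses run out.

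The proofs reduce the problem to counting the distinct unions of random intervals. The closest result we know is due to Justicz, Scheinerman and Winkler [5]: among $n$ uniform random intervals, the largest disjoint family has about $2\sqrt{n/\pi}$ members. This gives exponentially many unions in $\sqrt n$, and we borrow their greedy argument for a lower bound on one constant.

## 2 Database modelization

### 2.1 Definitions and notations

The items are $1,\dots,m$ and the transactions are $t_1,\dots,t_n$. The *support* of a pattern $A$ is the set of indices $i$ with $A\subset t_i$. Its size is the *frequency* $N_A$.

**Definition 1 (frequent and closed patterns).** *Let $\gamma\ge1$ be an integer. A pattern $A$ is $\gamma$-frequent if $N_A\ge\gamma$. It is $\gamma$-closed if, in addition, it is the intersection of the transactions of its support.*

The random numbers of $\gamma$-frequent and $\gamma$-closed patterns are denoted by $F$ and $C$. The *steps* of a pattern join its consecutive items. A *gap* of a transaction is a maximal interval of absent items.

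Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to 1. We write $X\sim_{\mathbb P}x$ when $X/x\to1$ in probability.

### 2.2 MARKOVIAN model

**Model 1 (correlation length $\xi$).** *Fix $p\in\,]0,1[$ and put $q=1-p$. Let $\xi\ge1$. The transactions are independent, and the indicator sequence of each one is a stationary Markov chain on $\{0,1\}$ with*
$$\alpha=p_{1\to0}=q/\xi,\qquad \beta=p_{0\to1}=p/\xi .$$

This is the model of order one of [10]. Each item is present with probability $p$, and items at distance $g$ have correlation $(1-1/\xi)^g$. The value $\xi=1$ gives the BERNOULLI model.

### 2.3 Hypotheses

The parameters $m$, $\xi$ and $\gamma$ depend on $n$.

*Hypothesis on the sizes.* The number of items is at most polynomial, and a transaction spans many correlation lengths:
$$(\mathcal H_1)\qquad \ln m=O(\ln n),\qquad \alpha m\ge\ln n .$$

*Hypothesis on the correlations.* Some results also need
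$$(\mathcal H_2)\qquad \xi/\ln^2n\to\infty .$$

*Hypothesis on the frequency threshold.* We always suppose that $\gamma/n\to r\in[0,p[$. Fixed thresholds have $r=0$ and proportional thresholds have $r>0$.

### 2.4 Interval model

**Model 2 (random intervals).** *For $\omega>0$, the family $\mathcal G_\ell(\omega)$ contains each nonempty interval of $\{1,\dots,\ell\}$ independently with probability $1-e^{-\omega}$.*

Let $U(\mathcal G)$ be the number of distinct unions of subfamilies of $\mathcal G$, the empty union included. Put $U_\ell(\omega)=U(\mathcal G_\ell(\omega))$. The typical and average growth rates are
$$h_0(\omega)=\lim_{\ell\to\infty}\frac{\mathbb E\ln U_\ell(\omega)}{\ell},\qquad h_1(\omega)=\lim_{\ell\to\infty}\frac{\ln\mathbb E U_\ell(\omega)}{\ell}.$$

## 3 Theoretical results

We first describe the constants. Let $a_k=1,2,10,74,706,\dots$ be the classical numbers of indecomposable perfect matchings of $\{1,\dots,2k\}$, those in which no proper initial segment is matched within itself [11]. Put
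$$\phi(x)=e^{-x^2/2}\sum_{k\ge1}a_k\frac{x^{2k-2}}{(2k-2)!}.$$

**Proposition 1 (Constants).** *The rates $h_0$ and $h_1$ exist, satisfy $0<h_0\le h_1<\ln2$, and tend to $\ln 2$ as $\omega\to\infty$. The rate $h_1(\omega)$ is the positive root $h$ of*
$$\sum_{g\ge1}\psi(g)e^{-hg}=1,\qquad\text{where }\ \sum_{j=1}^g\psi(j)e^{-\omega j(g-j)}=1\ \text{ for all }g\ge1 .$$
*As $\omega\to0$, we have $h_0\sim\kappa_0\sqrt\omega$ and $h_1\sim\kappa_1\sqrt\omega$. Here $\kappa_1$ is the positive root of*
$$\kappa=\int_0^\infty\phi(x)e^{-\kappa x}\,dx,$$
*and $\sqrt{2/\pi}\,\ln2\le\kappa_0\le\kappa_1\le\sqrt2$.*

Numerically, $\kappa_1\approx1.33$. For $\theta\in\{0,1\}$ and an integer $N\ge1$, define
$$\Phi_\theta(N)=\frac{h_\theta(N\alpha\beta)}{\alpha}\,\ln\frac{pn}{N},\qquad \Phi_\theta^*=\max_{\gamma\le N\le pn}\Phi_\theta(N).$$

**Theorem 1 (Growth rates).** *Suppose that $\mathcal H_1$ and $\mathcal H_2$ hold and that $0\le r<p$. Then*
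$$\ln\mathbb EC\sim\Phi_1^*,\qquad \ln C\sim_{\mathbb P}\Phi_0^* .$$
*If $r>0$, then also $\ln F\sim_{\mathbb P}\alpha^{-1}\ln2\,\ln(p/r)$.*

The formula expresses a compromise. An interval of $\alpha^{-1}\ln(pn/N)$ items lies in about $N$ transactions. A longer interval has more subsets, but fewer transactions are available to tell them apart. For very strong correlations, this compromise has an explicit solution.

**Theorem 2 (Square-root law).** *Suppose that $\mathcal H_1$ holds, that $\xi/\sqrt n\to\infty$ and that $0\le r<p$. Put $\rho=\max(r,p/e^2)$ and $D=\sqrt{p\rho/q}\,\ln(p/\rho)$. Then*
$$\ln\mathbb EC\sim\kappa_1D\sqrt n,\qquad \ln C\sim_{\mathbb P}\kappa_0D\sqrt n .$$
*For every fixed $\zeta>0$, w.h.p. all but a fraction $e^{-\Omega(\sqrt n)}$ of the $\gamma$-closed patterns satisfy $|N_A/n-\rho|\le\zeta$.*

This reverses the picture obtained in [10] for a proportional threshold. There the count depends on $m$ and not on $n$, whereas here its logarithm depends, to first order, on $n$ and not on $m$. Moreover, even for $\gamma=1$, almost all closed patterns occur in about $pn/e^2$ transactions, in contrast with the logarithmic frequencies of [1]. Lowering a threshold that is already below this level by a fixed proportion adds almost no closed patterns.

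For example, take $p=1/2$, $\xi=n$, $m=n^2$ and a threshold of 5%. Then $\ln F$ is typically about $3.19\,n$, while $\ln\mathbb EC$ is about $0.69\sqrt n$.

The next result locates the point where closed and frequent patterns stop being equivalent.

**Theorem 3 (Onset of compression).** *Suppose that $\mathcal H_1$ holds, that $0<r<p$, and that*
$$\frac{pq\,\gamma}{\xi^2}-\ln\xi\longrightarrow z\in[-\infty,+\infty].$$
*Then*
$$\frac{\mathbb EC}{\mathbb EF}\longrightarrow\exp\Big(-\frac{\ln(p/r)}{8q}\,e^{-z}\Big).$$

Thus the equivalence proved in [10] for $\xi=1$ persists up to $\xi\sim\sqrt{2pq\gamma/\ln n}$, and no further. The growth rates separate slightly later.

**Corollary 1.** *Suppose that $\mathcal H_1$ and $\mathcal H_2$ hold, that $0<r<p$, and that $\xi/\sqrt n\to x\in[0,\infty]$. Then $\ln C/\ln F$ converges in probability to a constant. This constant is 1 if $x=0$, is 0 if $x=\infty$, and lies in $]0,1[$ otherwise.*

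## 4 Proofs

Implicit constants may depend on $p$, $r$, the constant in $\mathcal H_1$, and the auxiliary parameters that we fix. Inequalities involving $n$ are claimed for large $n$.

### 4.1 Random intervals

Put $\sigma=\min(1,\sqrt\omega)$, so that each interval is present with probability at most $\sigma^2$. Define
$$H_\theta(\ell)=\theta^{-1}\ln\mathbb EU_\ell(\omega)^\theta\quad(0<\theta\le1),\qquad H_0(\ell)=\mathbb E\ln U_\ell(\omega).$$

**Lemma 1.** *For $0\le\theta\le1$, the limit $h_\theta(\omega)=\lim H_\theta(\ell)/\ell$ exists and is nondecreasing in $\theta$ and in $\omega$. Moreover:*

1. *$0\le h_\theta-H_\theta(\ell)/\ell\le3\sigma(\sigma\ell)^{-1/3}$ for all $\ell\ge1$.*
2. *$\sigma/8\le h_\theta\le3\sigma$ and $(1-e^{-\omega})\ln2\le h_\theta\le\ln2$.*
3. *For each $\epsilon>0$ there is $\eta\in\,]0,1]$ such that, for all $\omega$ and $\theta$,*
$$h_\theta((1+\eta)\omega)\le(1+\epsilon)h_\theta(\omega),\qquad h_\eta(\omega)\le(1+\epsilon)h_0(\omega).$$

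*Proof.* The function $U$ is increasing, and
$$U(\mathcal G\cup\mathcal G')\le U(\mathcal G)\,U(\mathcal G'),\tag{1}$$
with equality when the two families cover disjoint sets. Hence $H_\theta$ is superadditive, and $H_\theta(\ell)/\ell$ tends to its supremum. Monotonicity follows from Jensen's inequality and from inclusion of the families.

A minimal family of intervals with a given union covers each point at most twice, so its total length is at most $2\ell$. For $\lambda>0$, this gives $U(\mathcal G)\le e^{2\lambda\ell}\prod_{I\in\mathcal G}(1+e^{-\lambda|I|})$. Thus, for any deterministic set $\mathcal J$ of intervals,
$$\ln\mathbb EU(\mathcal G_\ell(\omega)\cap\mathcal J)\le2\lambda\ell+\sigma^2\sum_{I\in\mathcal J}e^{-\lambda|I|}.\tag{2}$$

*Item 1.* Cut $\{1,\dots,k\ell\}$ into $k$ blocks of length $\ell$. The intervals crossing a given cut satisfy $\sum e^{-\lambda|I|}\le(e^\lambda-1)^{-2}\le\lambda^{-2}$. By (1), (2), independence and Jensen's inequality,
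$$H_\theta(k\ell)\le kH_\theta(\ell)+2\lambda k\ell+k\sigma^2/\lambda^2 .$$
Take $\lambda=(\sigma^2/\ell)^{1/3}$ and let $k\to\infty$.

*Item 2.* Inequality (2), with all intervals and $\lambda=\sigma$, gives $h_1\le3\sigma$. For $\ell=\lceil1/\sigma\rceil\le2/\sigma$, the family is nonempty with probability at least $1-e^{-1/2}$, which gives $h_0\ge\sigma/8$. The other bounds come from $\ell=1$ and from $U_\ell\le2^\ell$.

*Item 3.* For large $\omega$, the first inequality follows from item 2. For bounded $\omega$, superposing two independent families in (1) gives $h_\theta((1+\eta)\omega)\le h_\theta(\omega)+3\sqrt{\eta\omega}$, and we conclude with $h_\theta\ge\sigma/8$.

For the second inequality, let $\ell=\lceil G/\sigma\rceil$. The number of intervals is binomial with mean at most $(G+1)^2$, and each interval at most doubles $U$. Therefore
$$\mathbb EU_\ell^2\le e^{3(G+1)^2}.\tag{3}$$
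Since $e^{\theta x}\le1+\theta x+\theta^2e^x$ for $x\ge0$, we have $H_\theta(\ell)\le H_0(\ell)+\theta\,\mathbb EU_\ell$. Item 1 yields
$$h_\theta\le h_0+\sigma\big(\theta\,\mathbb EU_\ell/G+3G^{-1/3}\big).$$
Choose $G$ large and then $\theta$ small. ∎

*Proof of Proposition 1.* Let $\psi(g)$ be the probability that $\mathcal G_{g-1}(\omega)$ covers $\{1,\dots,g-1\}$, with $\psi(1)=1$. The point $j$ belongs to $j(g-j)$ intervals, so splitting according to the first uncovered point gives the stated recurrence.

A set is a union exactly when each of its maximal runs is covered by the present intervals that it contains. Hence $\mathbb EU_\ell=\sum\prod_i\psi(g_i)$, where the sum is over the compositions $(g_i)$ of $\ell+1$. It follows that $\sum_\ell e^{-h\ell}\,\mathbb EU_\ell$ converges exactly when $\sum_g\psi(g)e^{-hg}<1$. As $1-e^{-\omega}\le\psi\le1$, the root exists, and it equals $h_1$. As $\psi(2)<1$, it is less than $\ln2$.

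Now take a Poisson process of real intervals $[x,y]$, with intensity $dx\,dy$ on $\{0<x<y\}$. Let $V_L$ count the unions of the intervals lying in $[0,L]$. By superadditivity, the limits
$$\kappa_0=\lim L^{-1}\mathbb E\ln V_L,\qquad\kappa_1=\lim L^{-1}\ln\mathbb EV_L$$
exist and are suprema.

The intervals lying in $[0,(\ell+1)\sqrt\omega]$ leave on the points $\sqrt\omega,\dots,\ell\sqrt\omega$ a family of nonempty traces distributed exactly as $\mathcal G_\ell(\omega)$. Thus $h_\theta\le\kappa_\theta\sqrt\omega$. Conversely, fix $L$ and let $\ell=\lceil L/\sqrt\omega\rceil$. As $\omega\to0$, distinct unions in $[0,L]$ eventually have distinct traces, so $\liminf U_\ell\ge V_L$ almost surely. Fatou's lemma and $h_\theta\ge H_\theta(\ell)/\ell$, followed by $L\to\infty$, give $\liminf h_\theta/\sqrt\omega\ge\kappa_\theta$.

To compute $\kappa_1$, identify each union with the subfamily of *all* the intervals that it contains. We count these subfamilies by the multivariate Mecke formula [8, Theorem 4.4]: the expected sum over tuples of Poisson points is obtained by adding the tuple to the process and integrating over its position.

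A connected component of length $x$ formed by $k$ intervals is described by an indecomposable matching and by $2k-2$ ordered inner endpoints. These have total volume $a_kx^{2k-2}/(2k-2)!$. No other interval lies in the component with probability $e^{-x^2/2}$. Hence
$$\mathbb EV_L=\sum_{j\ge0}\ \int_{0<x_1<y_1<\dots<x_j<y_j<L}\ \prod_{i=1}^j\phi(y_i-x_i)\,dx_i\,dy_i .$$
Its Laplace transform is $s^{-1}\sum_j(\hat\phi(s)/s)^j$, where $\hat\phi$ is the Laplace transform of $\phi$. The bound $a_k\le(2k-1)!!$ gives $\phi(x)\le1+x^2$. So $\hat\phi(s)/s$ decreases continuously from $\infty$ to $0$, and is at most 1 at $s=\sqrt2$. This identifies $\kappa_1$ and shows that $\kappa_1\le\sqrt2$.

Finally, select disjoint intervals greedily by their right ends, as in [5]. The increments are independent, with tail $e^{-x^2/2}$ and mean $\sqrt{\pi/2}$. Since $k$ disjoint intervals have $2^k$ unions, $\kappa_0\ge\sqrt{2/\pi}\,\ln2$. ∎

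### 4.2 Costs and skeletons

Given that an item is present, an item at distance $g$ on either side is present with probability $u(g)=p+q(1-1/\xi)^g$. The *cost* $c(g)=-\ln u(g)$ is nondecreasing. From $c\ge1-u$ and $u(g)\ge(1-\alpha)^g$ we get
$$\alpha g\Big(1-\frac g{2\xi}\Big)\le c(g)\le g\,c(1),\qquad c(1)=-\ln(1-\alpha).\tag{4}$$
For a nonempty pattern $A$ with steps of lengths $g_i$, put $c(A)=\sum c(g_i)$. A transaction contains $A$ with probability $w(A)=pe^{-c(A)}$.

For real $s\ge0$ and $N\ge2s+2$, we have
$$\mathbb P(N_A\ge N)\le(pn/N)^s\,e^{-sc(A)}\,e^{2(s+1)^2/N}.\tag{5}$$
Indeed, for an integer $j\le N/2$, the $j$-th factorial moment bounds this probability by $(nw(A)/(N-j))^j\le(nw(A)/N)^je^{2j^2/N}$. A weighted geometric mean of the bounds for $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$ gives (5).

From here to the end of Section 4.4, we assume $\mathcal H_1$ and $\mathcal H_2$. Fix $\delta\in\,]0,1/4[$, and call a step *short* if its length is at most $\delta\xi$.

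The *skeleton* $B$ of a nonempty pattern $A$ is the set of items visited by the following walk. Start at $\min A$. From $b$, move to the largest item of $A$ in $]b,b+\delta\xi]$, or to the next item of $A$ if there is none there. Stop at $\max A$.

All the items of $A\setminus B$ lie inside short steps of $B$. Let $\ell_B$ be the total length of these steps. By (4),
$$g\,c(1)\le(1+\delta)c(g)\ \text{ for short steps},\qquad\text{so}\qquad \ell_B\le(1+\delta)c(B)/\alpha .\tag{6}$$

Let $\mathcal S$ be the set of all skeletons. Two consecutive steps of a skeleton have total length greater than $\delta\xi$, so (4) gives $c(B)\ge q\delta(|B|-2)/8$. Since $m=n^{O(1)}$, there is a constant $K$ such that
$$\sum_{B\in\mathcal S}n^{-Kc(B)}\le\sum_{k\ge1}m^{k-2\max(k-2,0)}\le2m^2 .\tag{7}$$

**Lemma 2.** *Fix $0<x<p$ and $c_0>\ln(p/x)$. There are $n^{O(1)}$ skeletons of cost at most $c_0$. W.h.p., every other skeleton has frequency less than $xn$.*

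*Proof.* The first claim follows from (7). For the second, apply (5) with $s=K'\ln n$ and $K'\ge K$. By (7), the expected number of exceptions is $O\big(m^2n^{Kc_0-K'(c_0-\ln(p/x))}\big)$. This tends to 0 when $K'$ is large. ∎

**Lemma 3.** *Let $Z_B$ be the number of $\gamma$-closed patterns with skeleton $B$. Given $N_B=N\ge1$, the variable $Z_B$ is stochastically at most $U_{\ell_B}((1+2\delta)N\alpha\beta)$.*

*Proof.* Such a pattern $A$ is determined by the items that it omits inside the short steps of $B$. It is an intersection of transactions containing $B$. So the omitted set is a union of gaps of these $N$ transactions, and each of these gaps lies strictly inside a short step.

Condition on the support of $B$. The restrictions of its transactions to the different steps are then independent. In one transaction and one short step $[b,b']$, reveal the gaps in the order of their left ends. Given the gaps starting before $x$, the probability that $\{x,\dots,y\}$ is a gap is either 0 or
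$$\alpha(1-\beta)^{y-x}\beta\,\frac{u(b'-y-1)}{u(b'-x+1)}\le\frac{\alpha\beta}{1-\delta}.$$

Put $\omega_1=(1+2\delta)\alpha\beta$, and mark each interval inside the step independently with probability $1-e^{-\omega_1}$. At most $\delta\xi$ of these intervals start at $x$. The probability that $\{x,\dots,y\}$ is the only marked one among them is at least
$$\omega_1e^{-\delta\xi\omega_1}\ge\alpha\beta/(1-\delta).$$
These events are disjoint for distinct $y$. We can therefore generate the gaps from the marks and from auxiliary randomness, one value of $x$ at a time, so that every gap is marked.

Superpose the marks of the $N$ transactions and place the short steps side by side. The result is a subfamily of a copy of $\mathcal G_{\ell_B}(N\omega_1)$. ∎

### 4.3 Proof of Theorem 1

Extend the definition of $\Phi_\theta$ to $\theta\in[0,1]$, and put $\Lambda=\min(\xi,\sqrt n)$. For $\omega=N\alpha\beta$ with $N\le n$,
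$$\sigma/\alpha=\min\big(\xi/q,\sqrt{Np/q}\big)=O(\Lambda).\tag{8}$$
Taking $N=\lfloor(r+p)n/2\rfloor$ in Lemma 1 shows that $\Phi_\theta^*=\Omega(\Lambda)$. In particular, $\ln^2n=o(\Phi_\theta^*)$. Fix $\epsilon\in\,]0,1[$.

**Upper bounds.** Fix $\theta\in\,]0,1]$. Lemmas 1 and 3 and (6) show that, for every small enough $\delta$,
$$\mathbb E[Z_B^\theta\mid N_B=N]\le\exp\big(\theta(1+\epsilon)\,c(B)\,h_\theta(N\alpha\beta)/\alpha\big).$$
We apply (5) with
$$s=\theta(1+\epsilon)h_\theta(N\alpha\beta)/\alpha+K\ln n=O(\sqrt N+\ln n).$$
For a large constant $K_1$ and all $N\ge K_1\ln n$, we have $N\ge2s+2$ and $(s+1)^2/N=O(\ln n)$. Then (7) gives
$$\sum_{B\in\mathcal S}\mathbb E[Z_B^\theta;\,N_B=N]\le n^{O(1)}(pn/N)^s\le\exp\big(\theta(1+\epsilon)\Phi_\theta(N)+O(\ln^2n)\big).$$
If $N_B<K_1\ln n$, the patterns with skeleton $B$ also have frequency below $K_1\ln n$. A closed pattern is determined by its support, so there are only $e^{O(\ln^2n)}$ such closed patterns in all.

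For $\mathcal N\subset\{\gamma,\dots,n\}$, let $C(\mathcal N)$ count the nonempty $\gamma$-closed patterns whose skeleton has frequency in $\mathcal N$. Since $x\mapsto x^\theta$ is subadditive,
$$\ln\mathbb E\,C(\mathcal N)^\theta\le\theta(1+\epsilon)\max_{N\in\mathcal N}\Phi_\theta(N)^++O(\ln^2n).\tag{9}$$
Now $C\le1+C(\{\gamma,\dots,n\})$. The choice $\theta=1$ gives $\ln\mathbb EC\le(1+\epsilon+o(1))\Phi_1^*$. The choice $\theta=\eta$ from Lemma 1, with Markov's inequality, gives $\ln C\le(1+\epsilon)^3\Phi_0^*$ w.h.p.

**Lower bounds.** Let $\theta\in\{0,1\}$ and let $N$ attain $\Phi_\theta^*$. Put $\omega=N\alpha\beta$ and $\tau=\ln(pn/N)\le\ln n$. We have $3\tau\sigma/\alpha\ge\Phi_\theta^*=\Omega(\Lambda)$. By (8), it follows that $\tau=\Omega(1)$, $\sigma\xi\to\infty$ and $N\to\infty$.

Let $J=\{1,\dots,j\}$ with $j=\lfloor(1-\epsilon)\tau/\alpha\rfloor$. By $\mathcal H_1$, $j\le m$. For some constant $\nu>0$,
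$$w(J)\ge e^{\epsilon\tau/2}N/n\ge(1+\nu)^2N/n .$$
By Lemma 1, there is a constant $G$ such that $\ell=\lceil G/\sigma\rceil$ satisfies $H_\theta(\ell)\ge(1-\epsilon)\ell h_\theta$. Place $k=\lfloor(j-2)/\ell\rfloor$ disjoint blocks of length $\ell$ in $\{2,\dots,j-1\}$. Then $\beta\ell\to0$, $k\to\infty$, $k=O(\sqrt n\ln n)$, and
$$kH_\theta(\ell)\ge\big((1-\epsilon)^2-o(1)\big)\Phi_\theta^* .\tag{10}$$

For an interval $I$ inside a block, say that a transaction has *type $I$* if its trace on $J$ is $J\setminus I$. This has probability
$$w(J)\,\alpha\beta\,(1-\beta)^{|I|-1}(1-\alpha)^{-|I|-1}\ge(1-o(1))\,w(J)\,\alpha\beta .$$

Extend the database to an infinite sequence of independent transactions. Consider the first $X$ of them, where $X$ is an independent Poisson variable of mean $n/(1+\nu)$. The counts of the various types, and the number $Y$ of transactions containing $J$, are independent Poisson variables. Each type has mean count at least $\omega$, and $\mathbb EY\ge(1+\nu)N$.

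After thinning, the types that occur form $k$ independent copies of $\mathcal G_\ell(\omega)$. Their number $W$ of unions is a product of $k$ independent copies of $U_\ell(\omega)$, and it is independent of $Y$.

On the event $\{X\le n,\ Y\ge N\}$, we have $C\ge W$. Indeed, given some of these types, intersect one transaction of each type with all the transactions containing $J$. The result is $\gamma$-closed, and its trace on $J$ is the complement of the union of the chosen types.

This event holds w.h.p., and $\mathbb P(X>n)=e^{-\Omega(n)}$. By (3), $\ln U_\ell$ has bounded variance and $\mathbb EW^2=e^{O(k)}$. For $\theta=0$, we have $H_0(\ell)=\Omega(1)$, so Chebyshev's inequality gives $\ln W\sim_{\mathbb P}kH_0(\ell)$. For $\theta=1$,
$$\mathbb EC\ge\mathbb P(Y\ge N)\,\mathbb EW-\sqrt{\mathbb EW^2\,\mathbb P(X>n)}=(1-o(1))\,e^{kH_1(\ell)}.$$
Together with (10), this proves both lower bounds.

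**Frequent patterns.** Let $r>0$ and $\tau=\ln(p/r)$. A given interval of $\lfloor(1-\epsilon)\tau/\alpha\rfloor$ items is frequent w.h.p., and then so are all its subsets. Conversely, by Lemma 2, w.h.p. every frequent skeleton has cost at most $\tau+\epsilon$. In that case (6) gives
$$F\le n^{O(1)}\,2^{(1+\delta)(\tau+\epsilon)/\alpha}.$$
Let $\epsilon$ and $\delta$ tend to 0. ∎

### 4.4 Proofs of Theorem 2 and Corollary 1

If $\xi/\sqrt n\to\infty$, then $\mathcal H_2$ holds and $n\alpha\beta\to0$. By Proposition 1, uniformly for $N\le n$,
$$\Phi_\theta(N)=(\kappa_\theta+o(1))\sqrt{pn/q}\;f(N/n),\qquad f(x)=\sqrt x\,\ln(p/x).$$
The function $f$ increases up to $p/e^2$ and decreases afterwards. Its unique maximum on $[r,p]$ is therefore at $\rho$, and Theorem 1 gives the two equivalents.

Fix $0<\zeta<p$, and let $\mathcal N$ be the set of $N\in\{\gamma,\dots,n\}$ with $|N/n-\rho|>\zeta$. On this set, $\Phi_0^+\le(1-b)\Phi_0^*$ for some constant $b>0$. Use (9) with $\epsilon$ small, $\theta=\eta$, and $\delta\le\zeta/2$ small. W.h.p., $\ln C(\mathcal N)\le(1-b/2)\Phi_0^*$, and hence $C(\mathcal N)\le e^{-\Omega(\sqrt n)}C$.

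It remains to compare the frequency of a pattern $A$ with that of its skeleton $B$. Let $\bar B$ be obtained by filling the short steps of $B$, so that $B\subset A\subset\bar B$. By (6), $c(\bar B)\le(1+\delta)c(B)$. Hence
$$w(B)-w(\bar B)\le\delta\,c(B)\,e^{-c(B)}\le\zeta/2 .$$
The variable $N_B-N_{\bar B}$ is binomial, so it exceeds $\zeta n$ with probability $e^{-\Omega(n)}$. Apply Lemma 2 with $x=\zeta$, and a union bound over the skeletons of cost at most $c_0$. W.h.p., $0\le N_B-N_A\le\zeta n$ for all nonempty $A$ at once. Every nonempty $\gamma$-closed pattern not counted in $C(\mathcal N)$ then satisfies $|N_A/n-\rho|\le2\zeta$. As $\zeta$ is arbitrary, Theorem 2 follows.

For Corollary 1, note that $h_0$ is continuous by Lemma 1. When $0<x<\infty$, Theorem 1 gives the limit
$$\max_{r\le y\le p}\ \frac{h_0(ypq/x^2)\,\ln(p/y)}{\ln2\,\ln(p/r)}.$$
It lies in $]0,1[$ because $0<h_0<\ln2$. The cases $x=0$ and $x=\infty$ follow from the limits of $h_0$ at $\infty$ and at $0$. ∎

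### 4.5 Proof of Theorem 3

Put $\mu=1-1/\xi$ and $\tau=\ln(pn/\gamma)$. Consider a transaction conditioned to contain a nonempty pattern $A$. It omits the item at position $j$ inside a step of length $g$ with probability
$$1-\frac{u(j)u(g-j)}{u(g)}=\frac{pq\,(1-\mu^j)(1-\mu^{g-j})}{u(g)}.\tag{11}$$
This equals $\alpha\beta/u(2)$ when $g=2$, and is at least $(2-1/\xi)\alpha\beta$ when $g\ge3$. An item outside $[\min A,\max A]$ is omitted with probability at least $\alpha$. By passing to subsequences, it is enough to treat three ranges.

**The range $\xi\le\sqrt n/\ln n$.** Here $z=+\infty$. Given that it is frequent, any pattern fails to be closed with probability at most $me^{-\gamma\alpha\beta}=o(1)$. So the ratio tends to 1.

**The range $\xi\ge\sqrt n$.** Here $z=-\infty$ and $n\alpha\beta\le1$. By Theorem 1,
$$\ln\mathbb EC\le(h_1(1)+o(1))\,\tau/\alpha,\qquad \ln\mathbb EF\ge(\ln2-o(1))\,\tau/\alpha .$$
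Since $h_1(1)<\ln2$, the ratio tends to 0.

**The range $\sqrt n/\ln n\le\xi\le\sqrt n$.** Uniformly for $y\in[1/2,1]$,
$$\sum_{g=1}^me^{-yc(g)/\alpha}=\frac1{e^y-1}+O(1/\xi).$$
Indeed, by (4), a term with $g\le\xi$ differs from $e^{-yg}$ by $O(g^2e^{-g/4}/\xi)$, and the other terms total at most $me^{-\lfloor\xi\rfloor/4}$.

So there is $s=\alpha^{-1}\ln2+O(1)$ for which $\pi(g)=e^{-sc(g)}$ is a probability distribution on $\{1,\dots,m\}$. It satisfies $\pi(g)\to2^{-g}$ and $\pi(g)\le e^{-\min(g,\lfloor\xi\rfloor)/4}$. For any class $\mathcal A$ of nonempty patterns defined by their step lengths,
$$\sum_{A\in\mathcal A}e^{-sc(A)}\le m\sum_{k=0}^{m-1}\pi^{\otimes k}(\mathcal A)\le m^2 .\tag{12}$$

An interval of $\lfloor\tau/c(1)\rfloor=\tau/\alpha-O(1)$ items has mean frequency at least $\gamma$. A binomial variable with integer mean has that mean as its median [7], so this interval is frequent with probability at least $1/2$. Thus $\mathbb EF=\Omega(e^{s\tau})$.

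Write $\mathbb EF=\sum_A\sum_{N\ge\gamma}\mathbb P(N_A=N)$ and discard the empty pattern. Put $\Delta=\ln^2n/\xi$ and fix a small $\epsilon>0$. The last factor of (5) is bounded for the exponents $s$ and $2s$. We claim that each of the following families of terms contributes at most $e^{s\tau-\Omega(\ln^2n)}=o(\mathbb EF)$.

1. *Terms with $N\ge(1+\Delta)\gamma$.* By (5) and (12), they total $O(m^2e^{s\tau}(1+\Delta)^{-s})$.
2. *Terms with $|c(A)-\tau|>\Delta$.* Here $\mathbb P(N_A\ge\gamma)=O(e^{s(\tau-c(A))}e^{-s\Delta})$. This is trivial if $c(A)<\tau-\Delta$, and follows from (5) with exponent $2s$ otherwise. We then sum with (12).
3. *Terms with a step longer than $\ln^2n$.* Use (5), (12) and the tail bound on $\pi$.
4. *Remaining terms in which the mean step length differs from 2, or the proportion of steps of length 2 differs from $1/4$, by more than $\epsilon$.* These patterns have $k=\Omega(\xi/\ln^2n)$ steps. Hoeffding's inequality [4], applied to the lengths truncated at $\ln^2n$, bounds their $\pi^{\otimes k}$-probability by $e^{-\Omega(\xi/\ln^6n)}$. We conclude with (5) and (12).

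In every other term, $N=(1+O(\Delta))\gamma$, and (4) shows that the steps have total length $(1+o(1))\tau/\alpha$. The number of steps of length 2 is therefore
$$k_2=(1+O(\epsilon))\,\frac{\tau\xi}{8q}.$$

Condition on $N_A=N$, and recall that $\gamma\alpha\beta=O(\ln^2n)$. By (11), the item inside a step of length 2 belongs to all $N$ transactions with probability $(1+o(1))e^{-\gamma\alpha\beta}$. These events are independent for different steps. The probability that some other item outside $A$ belongs to all $N$ transactions is at most
$$R=O(\xi e^{-2\gamma\alpha\beta})+me^{-\gamma\alpha}.$$
So the conditional probability that $A$ is closed lies between $Q-R$ and $Q$, where
$$Q=\big(1-(1+o(1))e^{-\gamma\alpha\beta}\big)^{k_2}.$$

By hypothesis, $\xi e^{-\gamma\alpha\beta}\to e^{-z}$. If $z=-\infty$, then $Q\to0$. Otherwise $R\to0$ and
$$Q=\exp\big(-(1+O(\epsilon))\,\tau e^{-z}/(8q)\big)+o(1).$$
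These estimates are uniform over the retained terms. Sum them, use $\tau\to\ln(p/r)$, and let $\epsilon\to0$. ∎

## 5 Conclusion

In stationary MARKOVIAN databases of order one, under $\mathcal H_1$ and for a proportional threshold, closed patterns pay off only when the correlation length approaches the square root of the number of transactions. Beyond this scale, the typical number of frequent patterns is $e^{\Theta(\xi)}$, while the number of closed patterns stays at $e^{\Theta(\sqrt n)}$. An algorithm such as LCM [14] then runs in average time $e^{O(\sqrt n)}$. Counting the closed patterns of a given database is #P-complete [6], but in this regime the logarithm of their number is determined to first order by $n$, $p$ and $r$.

Several questions remain open. Theorems 1 and 2 concern logarithms, and an equivalent of $\mathbb EC$ itself would be more precise. We have no closed form for $\kappa_0$, and we have not proved that it differs from $\kappa_1$. Finally, the exponent $1/2$ comes from the abundance of short gaps, and sources in which short gaps are rarer may lead to other exponents.
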